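# A VISCOSITY ALGORITHM WITH NONCONVERGENT CONTRACTIONS AND LONG STEPS FOR A SYSTEM OF GENERALIZED EQUILIBRIUM PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the viscosity algorithm of Abkar, Shekarbaigi and Aghamohammadi for finitely many generalized equilibrium problems and countably many nonexpansive mappings with a nonempty common solution set $\Omega$ in a real Hilbert space. The single contraction is replaced by any sequence of contractions that have a common constant and are pointwise relatively compact on $\Omega$. For vanishing, nonsummable viscosity weights, we prove that the iterates are relatively compact and asymptotic in norm to those of the ideal method that projects exactly onto $\Omega$. This yields a necessary and sufficient condition on the contractions for strong convergence. No error bound is assumed. The step sizes are bounded away from zero, but they may oscillate and, under relaxation, exceed twice the constant of inverse strong monotonicity. For constant relaxation and step parameters, our range is the largest possible.

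**Keywords.** Viscosity approximation; Generalized equilibrium problem; Nonexpansive mapping; Sequence of contractions; Measure of noncompactness.

**2020 Mathematics Subject Classification.** 47H08, 47H09, 47J25.

## 1. Introduction

Throughout, $\mathscr C$ is a nonempty closed convex subset of a real Hilbert space $\mathscr H$, and $P_D$ is the metric projection onto a nonempty closed convex set $D$. A mapping is *nonexpansive* if it is $1$-Lipschitz, and a *$\kappa$-contraction* if it is $\kappa$-Lipschitz with $0\le\kappa<1$. A mapping $A:\mathscr C\to\mathscr H$ is *$\mu$-inverse strongly monotone*, where $\mu>0$, if
$$\langle Ax-Ay,x-y\rangle\ge\mu\|Ax-Ay\|^2,\quad\forall x,y\in\mathscr C.$$
For a bifunction $\Upsilon:\mathscr C\times\mathscr C\to\mathbb R$, the generalized equilibrium problem has the solution set
$$GEP(\Upsilon,A)=\{x\in\mathscr C:\Upsilon(x,y)+\langle Ax,y-x\rangle\ge0,\ \forall y\in\mathscr C\}.$$
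The case $A=0$ is the equilibrium problem of [2], and the case $\Upsilon=0$ is a variational inequality.

Zhang and Hao [3] combined this problem with Moudafi's viscosity method [4] and with the mappings $W_n$ that Shimoji and Takahashi [5] build from nonexpansive mappings $S_i$ and weights $\gamma_i$. In 2018, Abkar, Shekarbaigi and Aghamohammadi [1] treated $k$ problems by the scheme
$$x_{n+1}=\beta_nx_n+(1-\beta_n)W_n\big(\alpha_nf(W_nx_n)+(1-\alpha_n)\omega_n\big).\tag{1.1}$$
Here $f$ is a contraction and $\omega_n$ is the mean of $k$ forward-backward steps of size $r_n$ from $x_n$. They assumed that the common solution set $\Omega$ is nonempty, that $\sup_i\gamma_i<1$, and that
$$\alpha_n\to0,\quad\sum\alpha_n=\infty,\quad0<a\le\beta_n\le b<1,\quad0<c\le r_n\le d<2\mu,\quad r_{n+1}-r_n\to0.$$
Their Theorem 3.1 states that $x_n$ converges strongly to the point $p=P_\Omega f(p)$. We read $\mu$ as the least of the $k$ constants of inverse strong monotonicity. We also take $\gamma_i>0$, since otherwise $S_i$ does not enter $W_n$.

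For a related scheme, Sulaver [6] recently dispensed with variation conditions and allowed all weights $\gamma_i\in(0,1)$, with one contraction and forward steps below $2\mu$. Duan and He [7] replaced $f$ by contractions $f_n$ that converge uniformly on bounded sets; see Yazdi [8] for equilibrium problems. Aoyama and Kimura [9] and Aoyama and Kohsaka [10] required instead that $f_n(z)$ be independent of $n$ at each solution $z$. Under these hypotheses the limit is known beforehand, and the proof estimates the distance to it. As for step sizes, Giselsson and Moursi [11] and Bartz, Dao and Phan [12] showed that the relaxed forward-backward method without a viscosity term converges weakly for suitable steps in $(0,4\mu)$.

In this paper the contractions need not converge in any sense. We compare (1.1) with the ideal iteration
$$y_{n+1}=P_\Omega\big((1-\lambda_n)y_n+\lambda_nf_n(y_n)\big),\qquad y_1\in\Omega,\quad\lambda_n=(1-\beta_n)\alpha_n,\tag{1.2}$$
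which cannot be run in practice because $P_\Omega$ is unknown. Suppose that the $f_n$ have a common constant and that $\{f_n(z)\}$ is relatively compact for each $z\in\Omega$. Under conditions (P1)–(P3) below, which are weaker than those of [1], we prove that $\|x_n-y_n\|\to0$, and we determine exactly when $\{x_n\}$ converges. The step sizes may reach
$$2\mu\Big(1+\frac{\beta_n(1-\gamma_1)}{1-\gamma_1+\beta_n\gamma_1}\Big),$$
provided $(\beta_n,r_n)$ stays away from $(0,2\mu)$. To our knowledge, the comparison with (1.2) and the convergence criterion are new even for one problem and steps below $2\mu$.

The difficulty is that, in infinite dimensions, a point with small residuals may be far from $\Omega$, and there is no longer a fixed solution to compare with. We use a moving comparison point, an idea taken from Bénilan's theory of integral solutions [13]. Our estimate of noncompactness is analogous to one of Bothe [14] for evolution equations. Our criterion is a one-sided form of the Kushner–Clark condition from stochastic approximation [15, 16].

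## 2. Preliminaries

All bifunctions are assumed to satisfy the following conditions for $x,y,z\in\mathscr C$:

- **(C1)** $\Upsilon(x,x)=0$;
- **(C2)** $\Upsilon(x,y)+\Upsilon(y,x)\le0$;
- **(C3)** $\limsup_{h\downarrow0}\Upsilon(hz+(1-h)x,y)\le\Upsilon(x,y)$;
- **(C4)** $\Upsilon(x,\cdot)$ is convex and lower semicontinuous.

**Lemma 2.1.** [2, 17] *For $r>0$ and $x\in\mathscr H$, there is exactly one point $u=T^\Upsilon_rx\in\mathscr C$ with*
$$\Upsilon(u,y)+\tfrac1r\langle y-u,u-x\rangle\ge0,\quad\forall y\in\mathscr C.$$
*The mapping $T_r^\Upsilon$ is nonexpansive.*

Consequently, if $A$ is $\mu$-inverse strongly monotone, then $T^\Upsilon_\mu(I-\mu A)$ is a nonexpansive self-mapping of $\mathscr C$ with fixed point set $GEP(\Upsilon,A)$.

**Lemma 2.2.** [18] *Let $S:\mathscr C\to\mathscr C$ be nonexpansive. Then $Fix(S)$ is closed and convex. If $z_n\in\mathscr C$, $z_n\rightharpoonup z$ and $z_n-Sz_n\to0$, then $z\in Fix(S)$.*

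**Definition 2.3.** [5] Given nonexpansive $S_i:\mathscr C\to\mathscr C$ and $\gamma_i\in(0,1)$, put
$$U_{n,n+1}=I,\qquad U_{n,i}=\gamma_iS_iU_{n,i+1}+(1-\gamma_i)I\quad(i=n,\dots,1),\qquad W_n=U_{n,1}.$$

Each $W_n$ is nonexpansive and fixes the common fixed points of the $S_i$.

**Lemma 2.4.** [6, Theorem 3.1 and its proof] *Let $p\in\bigcap_iFix(S_i)$, $z\in\mathscr C$ and $\eta_i=S_iU_{n,i+1}z-z$. Then*
$$\|W_nz-p\|^2\le\|z-p\|^2-\sum_{i=1}^n\gamma_1\cdots\gamma_i(1-\gamma_i)\|\eta_i\|^2,$$
*and $\|S_iz-z\|\le\|\eta_i\|+\|\eta_{i+1}\|$ for $i<n$.*

*Proof.* The numbers $\Delta_i=\|z-p\|^2-\|U_{n,i}z-p\|^2$ satisfy $\Delta_{n+1}=0$ and $\Delta_i\ge\gamma_i\Delta_{i+1}+\gamma_i(1-\gamma_i)\|\eta_i\|^2$. This gives the first claim. The second follows from $U_{n,i+1}z-z=\gamma_{i+1}\eta_{i+1}$. □

For the rest of this section, $\Omega$ is any nonempty closed convex set, and $\lambda_n\in(0,1)$ satisfies $\lambda_n\to0$ and $\sum\lambda_n=\infty$. An *interval* is a finite, possibly empty, set $J$ of consecutive positive integers. Its *length* is $\lambda(J)=\sum_{i\in J}\lambda_i$. For a real sequence $\{\xi_n\}$, put
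$$\mathscr L(\xi_n)=\lim_{m\to\infty}\ \sup\Big\{\sum_{i\in J}\lambda_i\xi_i:\ J\subset[m,\infty)\text{ an interval},\ \lambda(J)\le1\Big\}.$$
The functional $\mathscr L$ is monotone and sublinear, and $0\le\mathscr L(\xi_n)\le\max\{0,\limsup\xi_n\}$. By splitting intervals, the property $\mathscr L(\xi_n)=0$ persists when the bound $1$ on the length is replaced by any other constant.

For a bounded sequence, the Hausdorff measure of noncompactness is
$$\chi(v_n)=\inf\Big\{\sup_n\operatorname{dist}(v_n,F):F\subset\mathscr H\text{ finite}\Big\}.$$
It vanishes exactly for relatively compact sequences, and $\chi(v_n)\le\chi(v_n')+\limsup\|v_n-v_n'\|$.

**Lemma 2.5.** *Let $\{a_n\}$ be bounded and nonnegative. If $a_{n+1}\le(1-\theta\lambda_n)a_n+\lambda_n\xi_n$, where $\theta>0$ and $\mathscr L(\xi_n)=0$, then $a_n\to0$.*

*Proof.* For large $n$, choose $m<n$ so that $[m,n)$ has length in $[\frac12,1]$. Then $m\to\infty$ as $n\to\infty$. Hence the sums of $\lambda_i\xi_i$ over subintervals of $[m,n)$ are at most some $\delta_n\ge0$ with $\delta_n\to0$. It follows that $a_i\ge a_n-\delta_n$ for $m\le i<n$, and so
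$$a_n\le a_m-\theta\sum_{i=m}^{n-1}\lambda_ia_i+\delta_n\le a_m-\tfrac\theta2a_n+(1+\theta)\delta_n.$$
Thus $(1+\theta/2)\limsup a_n\le\limsup a_n$. □

**Definition 2.6.** A bounded sequence $\{x_n\}$ is *steered* by a bounded sequence $\{v_n\}$ if the following hold.

- **(D1)** There are $\varepsilon_n\ge0$ with $\varepsilon_n\to0$ such that, for all $n$ and all $p\in\Omega$,
$$\|x_{n+1}-p\|^2\le\|x_n-p\|^2+2\lambda_n\langle v_n-x_n,x_n-p\rangle+\lambda_n\varepsilon_n(1+\|p\|^2).$$
- **(D2)** If $g\in\mathscr H$, $\ell\in\mathbb R$ and $\langle g,z\rangle\le\ell$ for all $z\in\Omega$, then $\mathscr L\big((\langle g,x_n\rangle-\ell)_+\big)=0$.

For example, if $\{v_n\}$ is bounded, the sequence
$$\hat y_1\in\Omega,\qquad\hat y_{n+1}=P_\Omega\big((1-\lambda_n)\hat y_n+\lambda_nv_n\big)\tag{2.1}$$
is bounded, lies in $\Omega$, and satisfies (D1) with $\varepsilon_n=\lambda_n\|v_n-\hat y_n\|^2$. So it is steered by $\{v_n\}$. The next lemma is our main tool.

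**Lemma 2.7.** *Let $\{x_n\}$ and $\{x_n'\}$ be steered by $\{v_n\}$, and let $\rho>\chi(v_n)$. Then there is a relatively compact sequence $\{q_n\}\subset\Omega$ such that*
$$\limsup_{n\to\infty}\|x_n-q_n\|\le\rho,\qquad\limsup_{n\to\infty}\|x_n'-q_n\|\le\rho.$$

*Proof.* After a translation, which only multiplies $\varepsilon_n$ by a constant, we may assume $0\in\Omega$. Choose $\rho_0<\rho$, a finite set $F$ and points $w_n\in F$ with $\|v_n-w_n\|\le\rho_0$. Let $B$ bound the norms of all $x_n,x_n',v_n$ and of the points of $F$. The letter $K$ denotes constants depending only on $B$. Fix an integer $T\ge1$ with $\rho_0^2+B^2\exp(-T)<\rho^2$.

*Step 1: The comparison points.* Let $N\ge2T$ be an integer and put $h=T/N$. For large $n$, count backwards from $n-1$ to obtain adjacent intervals $J_0<\dots<J_{N-1}$, with lengths $h_l\in[h,2h]$ and union $J=[m,n)$. Then $T\le\lambda(J)\le2T$, and $m\to\infty$ as $n\to\infty$. Put $Y_0=0$ and
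$$\bar w_l=\frac1{h_l}\sum_{i\in J_l}\lambda_iw_i,\qquad Y_{l+1}=P_\Omega\big((1-h_l)Y_l+h_l\bar w_l\big),\qquad\nu_l=\bar w_l-Y_l-\frac{Y_{l+1}-Y_l}{h_l}.$$
Since $h_l\le1$, we have $\|Y_l\|\le B$, $\|Y_{l+1}-Y_l\|\le2Bh_l$ and $\|\nu_l\|\le4B$. By the characterization of the projection, $(Y,\nu)=(Y_{l+1},\nu_l)$ satisfies
$$Y\in\Omega,\qquad\langle\nu,z-Y\rangle\le0\quad\forall z\in\Omega.\tag{2.2}$$

These pairs are continuous functions of $(h_l,\bar w_l)_{l<N}\in([h,2h]\times\operatorname{conv}F)^N$. Hence they lie in a compact set $\Gamma_N$ of pairs satisfying (2.2), and $\Gamma_N$ does not depend on $n$. Put
$$\xi_i=\max_{(Y,\nu)\in\Gamma_N}\langle\nu,x_i-Y\rangle_+.$$
Applying (D2) to the points of a finite $\epsilon$-net of $\Gamma_N$ gives $\mathscr L(\xi_i)=O(\epsilon)$. Thus $\mathscr L(\xi_i)=0$.

Define $q_n^N=Y_N$. For fixed $N$, this sequence is relatively compact in $\Omega$, and its construction uses neither $\{x_n\}$ nor $\{x_n'\}$.

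*Step 2: A moving test point.* Put $p_m=0$ and $p_{i+1}=p_i+\lambda_i(Y_{l+1}-Y_l)/h_l$ for $i\in J_l$. For such $i$, both $p_i$ and $p_{i+1}$ lie on the segment $[Y_l,Y_{l+1}]\subset\Omega$. Also $p_n=q_n^N$. Let $E_i=\|x_i-p_i\|^2$, and take $n$ so large that $\lambda_i+\varepsilon_i\le h$ on $J$. Condition (D1) with $p=p_{i+1}$ gives
$$E_{i+1}\le E_i+2\lambda_i\langle v_i-x_i-\bar w_l+Y_l+\nu_l,\ x_i-p_i\rangle+Kh\lambda_i.$$
The first vector in this inner product equals
$$-(x_i-p_i)+(v_i-w_i)+(w_i-\bar w_l)+\nu_l+(Y_l-p_i).$$
Now $2\langle v_i-w_i,x_i-p_i\rangle\le\rho_0^2+E_i$, and $p_i$ is within $4Bh$ of both $Y_l$ and $Y_{l+1}$. Therefore
$$E_{i+1}\le(1-\lambda_i)E_i+\lambda_i\big(\rho_0^2+Kh+2\xi_i+2\langle w_i-\bar w_l,x_i-Y_l\rangle\big).$$

We iterate this inequality over $J$. The weights $\pi_i=\prod_{i<j<n}(1-\lambda_j)\le1$ satisfy $\sum_J\lambda_i\pi_i\le1$ and vary by at most $2h$ on each $J_l$. In the last term we may thus replace them by a constant on each $J_l$, at a total cost of $KhT$. With $\bar x_l=h_l^{-1}\sum_{J_l}\lambda_ix_i$, we have
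$$\sum_{i\in J_l}\lambda_i\langle w_i-\bar w_l,x_i-Y_l\rangle=\sum_{i\in J_l}\lambda_i\langle w_i,x_i-\bar x_l\rangle.$$
Consequently,
$$\|x_n-q_n^N\|^2\le B^2\exp(-T)+\rho_0^2+KhT+2\sum_{i\in J}\lambda_i\xi_i+2\sum_{g\in F}\Phi_{N,n}(g),\tag{2.3}$$
where
$$\Phi_{N,n}(g)=\sum_{l<N}\sum_{i\in J_l}\lambda_i|\langle g,x_i-\bar x_l\rangle|.$$

*Step 3: The oscillation term vanishes.* Put $\Phi(g)=\limsup_{N\to\infty}\limsup_{n\to\infty}\Phi_{N,n}(g)$. This is a seminorm on $\mathscr H$ with $\Phi(g)\le4BT\|g\|$. Its kernel is therefore a closed subspace.

If $g\in\Omega^\perp$, then (D2) for $\pm g$ gives $\Phi_{N,n}(g)\le2\sum_J\lambda_i|\langle g,x_i\rangle|\to0$. So $\Phi(g)=0$.

Now let $g\in\Omega$. For each $p\in\Omega$, the bounded sequence $\|x_i-p\|^2$ increases by at most a constant times $\lambda_i$ at step $i$, by (D1). Its total variation on $J$ is thus bounded independently of $N$ and $n$. Since
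$$2\langle g,x_i\rangle=\|x_i\|^2-\|x_i-g\|^2+\|g\|^2,$$
the total variation of $\langle g,x_i\rangle$ on $J$ also has such a bound, say $V$. Hence $\Phi_{N,n}(g)\le2hV$, and $\Phi(g)=0$.

The kernel of $\Phi$ contains $\Omega$ and $\Omega^\perp$, so $\Phi=0$. By (2.3),
$$\limsup_{N\to\infty}\limsup_{n\to\infty}\|x_n-q_n^N\|^2<\rho^2.$$
The same holds for $\{x'_n\}$. Take $q_n=q_n^N$ with $N$ large, and set $q_n=0$ for the finitely many $n$ where this is undefined. □

## 3. Main Results

Write $\gamma=\gamma_1$, $\lambda_n=(1-\beta_n)\alpha_n$ and
$$\tau(\beta)=1+\frac{\beta(1-\gamma)}{1-\gamma+\beta\gamma}.$$

**Theorem 3.1.** *Let $\Upsilon_1,\dots,\Upsilon_k$ satisfy (C1)–(C4), and let $A_1,\dots,A_k:\mathscr C\to\mathscr H$ be $\mu$-inverse strongly monotone. Let $W_n$ be generated by nonexpansive mappings $S_i:\mathscr C\to\mathscr C$ and weights $\gamma_i\in(0,1)$. Suppose that*
$$\Omega=\bigcap_{i=1}^\infty Fix(S_i)\cap\bigcap_{j=1}^kGEP(\Upsilon_j,A_j)\ne\emptyset.$$
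*Let $f_n:\mathscr C\to\mathscr C$ be $\kappa$-contractions such that $\{f_n(z)\}$ is relatively compact for each $z\in\Omega$. Given $x_1\in\mathscr C$, define*
$$\begin{cases}u_{n,j}=T_{r_n}^{\Upsilon_j}(x_n-r_nA_jx_n),\quad j=1,\dots,k,\\[2pt] \omega_n=\frac1k\sum_{j=1}^ku_{n,j},\qquad v_n=f_n(W_nx_n),\\[2pt] x_{n+1}=\beta_nx_n+(1-\beta_n)W_n\big(\alpha_nv_n+(1-\alpha_n)\omega_n\big),\end{cases}\tag{3.1}$$
*where*

- **(P1)** *$\alpha_n\in(0,1)$, $\beta_n\in[0,1)$, $\alpha_n\to0$ and $\sum\lambda_n=\infty$;*
- **(P2)** *$0<c\le r_n\le2\mu\,\tau(\beta_n)$;*
- **(P3)** *$\inf_n(\beta_n+|r_n-2\mu|)>0$.*

*Then the following hold.*

*(i) The sequence $\{x_n\}$ is relatively compact, and $\|x_n-y_n\|\to0$, where $\{y_n\}$ is given by (1.2).*

*(ii) The sequence $\{x_n\}$ converges strongly to a point $p$ if and only if $p\in\Omega$ and*
$$\mathscr L\big(\langle f_n(p)-p,z-p\rangle\big)=0,\quad\forall z\in\Omega.\tag{3.2}$$

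*Proof.* *Step 1: A one-step inequality.* This step holds for any $v_n\in\mathscr C$. Fix $n$ and $p\in\Omega$, and drop the index $n$. Put
$$t=\frac r{2\mu},\quad\tau=\tau(\beta),\quad b=1-\beta,\quad X=\|x-p\|,\quad M=X+\|v-p\|.$$
We have $1+\beta(1-\gamma)\le\tau\le2-\gamma$. The number $\max\{\tau-t,t-1\}$ is at least $(\tau-1)/2$ and at least $|t-1|$. By (P3), there is $\delta>0$, independent of $n$, with
$$\max\{\tau-t,\ t-1\}\ge\delta.\tag{3.3}$$
In this step, $K$ denotes constants depending only on $\gamma$ and $\delta$.

Let $d_j=x-u_j$ and $a_j=2\mu(A_jx-A_jp)$. Test the inequality defining $u_j$ at $p$, test the equilibrium inequality for $p$ at $u_j$, add, and use (C2). This gives the first inequality below. The second is inverse strong monotonicity.
$$\langle d_j-ta_j,\ x-p-d_j\rangle\ge0,\qquad2\langle a_j,x-p\rangle\ge\|a_j\|^2.\tag{3.4}$$
Combining them yields
$$R_j:=2\langle d_j,x-p\rangle-(2-t)\|d_j\|^2\ge t\|a_j-d_j\|^2.$$
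As $2-t\ge\gamma$, it follows that $\|d_j\|\le KX$ and $R_j\le KX^2$. Substituting $a_j=d_j+(a_j-d_j)$ in the second inequality of (3.4) gives
$$(t-1)\|d_j\|^2\le R_j+2\|a_j-d_j\|\,\|u_j-p\|.$$
If $t\ge1$, the right side is at most $KX\sqrt{R_j}$. Let $d$, $s^2$ and $R$ be the means over $j$ of $d_j$, $\|d_j\|^2$ and $R_j$, with $s\ge0$. Then $\|d\|\le s$ and
$$2\langle d,x-p\rangle=(2-t)s^2+R,\qquad(t-1)s^2\le KX\sqrt R.\tag{3.5}$$

Next put $z=\alpha v+(1-\alpha)\omega$ and $e=z-W_nz$. In the notation of Lemma 2.4 we have $e=-\gamma\eta_1$, so
$$2\langle e,z-p\rangle\ge\frac{\|e\|^2}\gamma+G,\qquad G=\sum_{i=2}^n\gamma_1\cdots\gamma_i(1-\gamma_i)\|\eta_i\|^2.\tag{3.6}$$
Let $\sigma=1/\gamma-b\ge1/\gamma-1>0$. A computation gives $b+\beta^2/\sigma=2-\tau$. Using $x-z=d-\alpha(v-\omega)$, (3.5) and (3.6), we obtain
$$\begin{aligned}2\langle d+e,x-p\rangle-b\|d+e\|^2&\ge(2-t)s^2-b\|d\|^2+\sigma\|e\|^2+2\beta\langle d,e\rangle+R+G-2\alpha\langle e,v-\omega\rangle\\&\ge D-2\alpha\langle e,v-\omega\rangle,\end{aligned}$$
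where
$$D=(\tau-t)s^2+\sigma\Big\|e+\frac\beta\sigma d\Big\|^2+R+G.$$
All four terms of $D$ are nonnegative. By (3.3) and (3.5), either $s^2\le KD$ or $s^2\le KX\sqrt D$. Hence
$$s+\|e\|\le K\big(D^{1/2}+M^{1/2}D^{1/4}\big).\tag{3.7}$$

Now $x_{n+1}=x-b(d+e)+\lambda(v-\omega)$, and $v-\omega=v-x+d$ has norm at most $KM$. Therefore
$$\begin{aligned}\|x_{n+1}-p\|^2&\le X^2-bD+2\lambda\langle v-\omega,\ x-p+\beta e-bd\rangle+\lambda^2\|v-\omega\|^2\\&\le X^2-bD+2\lambda\langle v-x,x-p\rangle+Kb\alpha M(s+\|e\|)+K\lambda^2M^2.\end{aligned}$$
By (3.7) and Young's inequality, $K\alpha M(s+\|e\|)\le D/2+K'\alpha^{4/3}M^2$, where $K'$ also depends only on $\gamma$ and $\delta$. Writing $D_n(p)$ for $D$, we arrive at
$$\begin{aligned}\|x_{n+1}-p\|^2\le{}&\|x_n-p\|^2+2\lambda_n\langle v_n-x_n,x_n-p\rangle-\tfrac12(1-\beta_n)D_n(p)\\&+K\lambda_n\alpha_n^{1/3}\big(\|x_n-p\|+\|v_n-p\|\big)^2.\end{aligned}\tag{3.8}$$
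From now on, $K$ may depend on all the data, but not on $n$.

*Step 2: Boundedness.* Fix $p_0\in\Omega$. Put $X_n=\|x_n-p_0\|$ and $M_0=\sup_n\|f_n(p_0)-p_0\|$. Then
$$\|v_n-p_0\|\le\kappa X_n+M_0.\tag{3.9}$$
For large $n$, (3.8) gives
$$X_{n+1}^2\le X_n^2+\lambda_n\big[-2(1-\kappa)X_n^2+2M_0X_n+K\alpha_n^{1/3}(2X_n+M_0)^2\big]\le\big(1-(1-\kappa)\lambda_n\big)X_n^2+K\lambda_n.$$
So $\{x_n\}$ and $\{v_n\}$ are bounded.

*Step 3: $\{x_n\}$ is steered by $\{v_n\}$.* The set $\Omega$ is closed and convex by Lemma 2.2, and (D1) follows from (3.8). Let $D_n=D_n(p_0)$. Summing (3.8) over an interval $J$ of length at most $1$ gives $\sum_J(1-\beta_i)D_i\le K$. Hence $\sum_J\lambda_iD_i\le K\max_J\alpha_i$, and so $\mathscr L(D_n)=0$.

We claim that if $D_n\to0$ and $x_n\rightharpoonup\bar x$ along a subsequence, then $\bar x\in\Omega$. Along that subsequence, $s_n$, $e_n$ and $G_n$ tend to zero by (3.7) and the definition of $D$. Thus $u_{n,j}\rightharpoonup\bar x$ and $z_n\rightharpoonup\bar x$. Lemma 2.4 gives $S_iz_n-z_n\to0$ for each $i$. The inequality defining $u_{n,j}$ shows that
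$$u_{n,j}=T_\mu^{\Upsilon_j}\Big(u_{n,j}-\mu A_jx_n+\frac\mu{r_n}d_{n,j}\Big).$$
Since $\mu A_j$ is nonexpansive,
$$\|u_{n,j}-T_\mu^{\Upsilon_j}(I-\mu A_j)u_{n,j}\|\le(1+\mu/c)\|d_{n,j}\|\to0.$$
Lemma 2.2 now proves the claim.

Suppose that $\langle g,\cdot\rangle\le\ell$ on $\Omega$, and let $\epsilon>0$. By the claim and weak compactness, there is $\eta>0$ such that $\langle g,x_n\rangle\le\ell+\epsilon$ whenever $n$ is large and $D_n\le\eta$. Thus, for large $n$,
$$(\langle g,x_n\rangle-\ell)_+\le\epsilon+\frac{D_n}\eta\sup_i|\langle g,x_i\rangle-\ell|.$$
Applying $\mathscr L$ and letting $\epsilon\to0$ proves (D2).

*Step 4: Proof of (i).* Let $\{\hat y_n\}$ be given by (2.1). For $\rho>\chi(v_n)$, apply Lemma 2.7 to $\{x_n\}$ and $\{\hat y_n\}$ to obtain $\{q_n\}$. The sequence $\{f_n(q_n)\}$ is totally bounded. Indeed, $\{q_n\}$ has finite $\epsilon$-nets in $\Omega$, the $f_n$ are $\kappa$-Lipschitz, and $\{f_n(z)\}$ is relatively compact at each point $z$ of such a net. Since $W_nq_n=q_n$,
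$$\|v_n-f_n(q_n)\|\le\kappa\|x_n-q_n\|.$$
Hence $\chi(v_n)\le\kappa\rho$. Letting $\rho\downarrow\chi(v_n)$ gives $\chi(v_n)=0$.

Lemma 2.7 therefore applies with every $\rho>0$. So $\{x_n\}$ is relatively compact and $\|x_n-\hat y_n\|\to0$. The sequence $\{y_n\}$ is bounded, because
$$\|y_{n+1}-p_0\|\le(1-(1-\kappa)\lambda_n)\|y_n-p_0\|+\lambda_nM_0.$$
As $y_n\in\Omega$, we have $\|v_n-f_n(y_n)\|\le\kappa\|x_n-y_n\|$. Consequently,
$$\|\hat y_{n+1}-y_{n+1}\|\le\big(1-(1-\kappa)\lambda_n\big)\|\hat y_n-y_n\|+\kappa\lambda_n\|x_n-\hat y_n\|.$$
Lemma 2.5 gives $\hat y_n-y_n\to0$, which proves (i).

*Step 5: Proof of (ii).* By (i), it suffices to consider $\{y_n\}$. For $z\in\Omega$,
$$\|y_{n+1}-z\|^2\le\|y_n-z\|^2+2\lambda_n\langle f_n(y_n)-y_n,y_n-z\rangle+K\lambda_n^2.\tag{3.10}$$
If $y_n\to p$, then $p\in\Omega$ and
$$2\lambda_n\langle f_n(p)-p,z-p\rangle\le\|y_n-z\|^2-\|y_{n+1}-z\|^2+o(\lambda_n).$$
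Summation over intervals gives (3.2).

Conversely, let $p\in\Omega$ satisfy (3.2), and put $\xi_n=\langle f_n(p)-p,y_n-p\rangle$. Given $h\in(0,1)$, use (i) to choose a finite $h$-net $Z\subset\Omega$ for $\{y_n\}$. Every sufficiently late interval of length at most $1$ splits into at most $1+2/h$ intervals of length at most $h$. Since $\|y_{n+1}-y_n\|\le K\lambda_n$, on each of these $y_n$ stays within $Kh$ of a single point of $Z$. Therefore
$$\mathscr L(\xi_n)\le Kh+(1+2/h)\max_{z\in Z}\mathscr L\big(\langle f_n(p)-p,z-p\rangle\big)=Kh,$$
with $K$ independent of $h$. Hence $\mathscr L(\xi_n)=0$. Taking $z=p$ in (3.10) gives
$$\|y_{n+1}-p\|^2\le\big(1-2(1-\kappa)\lambda_n\big)\|y_n-p\|^2+\lambda_n(2\xi_n+K\lambda_n).$$
By Lemma 2.5, $y_n\to p$. □

The same argument gives estimates for anchors with no compactness at all.

**Theorem 3.2.** *Keep the assumptions of Theorem 3.1 on $\Upsilon_j$, $A_j$, $S_i$, $\Omega$ and the parameters. In (3.1), let $\{v_n\}$ be an arbitrary bounded sequence in $\mathscr C$, and define $\{\hat y_n\}$ by (2.1). Then*
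$$\max\Big\{\chi(x_n),\ \chi(W_nx_n),\ \limsup_{n\to\infty}\operatorname{dist}(x_n,\Omega)\Big\}\le\chi(v_n),\qquad\limsup_{n\to\infty}\|x_n-\hat y_n\|\le2\chi(v_n).$$

*Proof.* Steps 1–3 use the form of $v_n$ only through (3.9), which now holds with $\kappa=0$ and $M_0=\sup_n\|v_n-p_0\|$. So $\{x_n\}$ and $\{\hat y_n\}$ are both steered by $\{v_n\}$. Apply Lemma 2.7, note that $\|W_nx_n-q_n\|\le\|x_n-q_n\|$, and let $\rho\downarrow\chi(v_n)$. □

**Remark 3.3.** The strict inequality $r<2\mu\tau(\beta)$ is the condition under which the composition rules of [11, 12] make the step with $\alpha=0$ an averaged mapping. At equality those rules give only nonexpansiveness. The second estimate in (3.5) is what allows us to include the endpoint.

## 4. Applications and Numerical Examples

We begin with convergent contractions. The case $f_n=f$ of the first corollary contains Theorem 3.1 of [1].

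**Corollary 4.1.** *In Theorem 3.1, suppose that $f_n(z)\to f(z)$ for each $z\in\Omega$. Then $\{x_n\}$ converges strongly to the unique point $p=P_\Omega f(p)$.*

*Proof.* The mapping $P_\Omega f$ is a $\kappa$-contraction of $\Omega$. Its fixed point satisfies $\lim_n\langle f_n(p)-p,z-p\rangle\le0$ for all $z\in\Omega$, which gives (3.2). □

For harmonic weights, convergence in the mean suffices. This covers, for instance, finitely many contractions used in any order that has limiting frequencies.

**Corollary 4.2.** *In Theorem 3.1, suppose that $n\lambda_n\to a\in(0,\infty)$ and that $\frac1n\sum_{i=1}^nf_i(z)\rightharpoonup f(z)$ for each $z\in\Omega$. Then $\{x_n\}$ converges strongly to the unique point $p=P_\Omega f(p)$.*

*Proof.* Again $f$ is a $\kappa$-contraction on $\Omega$. Fix $z\in\Omega$. The bounded sequence $\xi_n=\langle f_n(p)-f(p),z-p\rangle$ has partial sums $\Xi_n=o(n)$. On a late interval $[m,n]$ of length at most $1$, we have $\sum_{i=m}^n1/i\le2/a$. Summation by parts gives
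$$\Big|\sum_{i=m}^n\frac{\xi_i}i\Big|\le\Big(2+\frac2a\Big)\sup_{i\ge m-1}\frac{|\Xi_i|}i\to0\quad(m\to\infty).$$
Since $\lambda_i=a/i+o(\lambda_i)$, we get $\mathscr L(\xi_n)=0$. Together with $\langle f(p)-p,z-p\rangle\le0$, this gives (3.2). □

The algorithm also follows a slowly moving solution.

**Corollary 4.3.** *In Theorem 3.1, let $p_n=P_\Omega f_n(p_n)$. If $\|p_{n+1}-p_n\|=o(\lambda_n)$, then $\|x_n-p_n\|\to0$.*

*Proof.* We have $\|p_n-p_0\|\le M_0/(1-\kappa)$ and $p_n=P_\Omega((1-\lambda_n)p_n+\lambda_nf_n(p_n))$. Hence
$$\|y_{n+1}-p_{n+1}\|\le(1-(1-\kappa)\lambda_n)\|y_n-p_n\|+o(\lambda_n).$$
Apply Lemma 2.5 and Theorem 3.1(i). □

The next result needs no Lipschitz or monotonicity assumption on $f$.

**Corollary 4.4.** *In Theorem 3.2, let $\mathscr C$ be bounded and $v_n=f(W_nx_n)$. Suppose that $f:\mathscr C\to\mathscr C$ is continuous and condensing, that is, $\chi(f(z_n))<\chi(z_n)$ whenever $\chi(z_n)>0$. Then $\{x_n\}$ is relatively compact, $\|x_n-\hat y_n\|\to0$, and*
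$$\hat y_{n+1}=P_\Omega\big((1-\lambda_n)\hat y_n+\lambda_n(f(\hat y_n)+\zeta_n)\big)\quad\text{with }\zeta_n\to0.$$

*Proof.* Theorem 3.2 gives $\chi(W_nx_n)\le\chi(f(W_nx_n))$, so $\chi(W_nx_n)=0$. By continuity, $\chi(v_n)=0$, and Theorem 3.2 gives the first two claims. Finally, $\|W_nx_n-\hat y_n\|\le\|x_n-\hat y_n\|\to0$. Uniform continuity of $f$ on compact sets gives $\zeta_n=f(W_nx_n)-f(\hat y_n)\to0$. □

We close with three examples. The first shows that, for constant $\beta_n=\beta\in[0,1)$ and $r_n=r>0$, conditions (P2) and (P3) are necessary for Theorem 3.1 to hold for all data. Plane rotations were used to test averagedness constants in [19].

**Example 4.5.** Let $t=r/(2\mu)>\tau(\beta)$, and regard $\mathscr H=\mathscr C=\mathbb C$ as a real plane. For small $\varphi>0$, put $\psi=\beta\varphi/(1-\gamma+\beta\gamma)$ and
$$A_jx=\frac{1-\mathrm e^{-\mathrm i\varphi}}{2\mu}x,\qquad\Upsilon_j(x,y)=\frac{(1-t)\varphi}r\langle\mathrm ix,y-x\rangle,\qquad S_1x=\mathrm e^{\mathrm i\psi}x.$$
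Let $S_i=I$ for $i\ge2$, and let $f_n=0$. These data satisfy the hypotheses, and $0\in\Omega$. We have $u_{n,j}=\zeta x_n$ and $W_nx=wx$, where
$$\zeta=\frac{1-t+t\mathrm e^{-\mathrm i\varphi}}{1+\mathrm i(1-t)\varphi},\qquad w=1-\gamma+\gamma\mathrm e^{\mathrm i\psi}.$$
Up to errors $O(\varphi^3)$,
$$|\zeta|^2=1+(t-1)\varphi^2,\qquad|w|^2=1-\gamma(1-\gamma)\psi^2,\qquad|1-w\zeta|^2=(\varphi-\gamma\psi)^2.$$
Therefore
$$\begin{aligned}|\beta+(1-\beta)w\zeta|^2&=\beta+(1-\beta)|w\zeta|^2-\beta(1-\beta)|1-w\zeta|^2\\&=1+(1-\beta)(t-\tau(\beta))\varphi^2+O(\varphi^3)>1.\end{aligned}$$
Now $x_{n+1}=(\beta+(1-\beta)(1-\alpha_n)w\zeta)x_n$, and no factor vanishes because $\operatorname{Re}(w\zeta)>0$. So $|x_n|\to\infty$ whenever $x_1\ne0$.

For the excluded pair $(\beta,r)=(0,2\mu)$, take $\mathscr H=\mathscr C=\mathbb R$, $\Upsilon_j=0$, $A_jx=x/\mu$, $S_i=I$ and $f_n\equiv(-1)^n$. Then $\Omega=\{0\}$. But $\xi_n=(-1)^{n-1}x_n$ satisfies $\xi_{n+1}=\alpha_n+(1-\alpha_n)\xi_n$, so $|x_n|\to1$.

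**Example 4.6.** Relative compactness of $\{f_n(z)\}$ cannot be replaced by boundedness, or even by weak convergence. Fix any parameters satisfying (P1)–(P3). Split the positive integers into successive intervals $J_m$ with $\lambda(J_m)\ge m$.

Let $\mathscr H=\mathscr C=\ell^2$ with its standard basis $\{\mathbf e_m\}$. Take $\Upsilon_j=0$, $S_i=I$, and the diagonal operators $A_j\mathbf e_m=a_m\mathbf e_m$, where $a_m=(4\mu m\operatorname{card}J_m)^{-1}$. Then $\Omega=\{0\}$. Put $x_1=0$ and $f_n\equiv\mathbf e_m$ for $n\in J_m$, so that $f_n(0)\rightharpoonup0$.

The $m$-th coordinate $\xi_n$ of $x_n$ stays in $[0,1]$. For $n\in J_m$ it satisfies
$$1-\xi_{n+1}\le(1-\lambda_n)(1-\xi_n)+4\mu a_m.$$
After the last step of $J_m$, it is at least $1-\exp(-m)-1/m$. Hence $\limsup\operatorname{dist}(x_n,\Omega)\ge1\ge\chi(v_n)$. Both conclusions of Theorem 3.1 fail, and the first estimate of Theorem 3.2 is attained. We do not claim that the factor $2$ in the second estimate is optimal.

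**Example 4.7.** Let $\mathscr H=\mathscr C=\mathbb R$, $\Upsilon_j=0$, $S_i=I$ and $A_jx=\min\{x,0\}$. Then $\mu=1$ and $\Omega=[0,\infty)$. Take $\beta_n=\gamma=\frac12$, $\alpha_n=1/(n+1)$, and the largest admissible step $r_n=8/3$. Split the positive integers into successive intervals whose lengths tend to $1$. On these intervals let $f_n\equiv-3$ and $f_n\equiv1$ in turn.

Start (1.2) at $y_1=0$, so that $y_n\in[0,1]$. On each late interval of the first kind, $y_n$ falls to $0$, because $4/\mathrm e<3$. On the next interval it rises, by steps tending to zero, to $1-1/\mathrm e+o(1)$. By Theorem 3.1, the cluster set of $\{x_n\}$ is exactly
$$[0,\,1-1/\mathrm e]\approx[0,\,0.632].$$
By contrast, the weighted means $m_{n+1}=(1-\lambda_n)m_n+\lambda_nv_n$ have upper limit $(\mathrm e-3)/(\mathrm e+1)<0$. Thus $P_\Omega m_n=0$ for all large $n$. So the recursion (1.2) in Theorem 3.1 cannot be replaced by the projection of the averaged anchors.
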